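# MINIMAX ESTIMATION OF TIME-DEPENDENT QUANTILES IN A SIMULATION MODEL WITH AN $L_r$-ACCURATE SURROGATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quantile of $m(t,X_t)$ is to be estimated uniformly in $t\in[0,1]$ from $n$ evaluations of a costly function $m$. The laws of the inputs $X_t$ and a surrogate of $m$ are known. We assume that the outputs have uniformly bounded densities, that their distribution functions grow at least linearly near the quantile, and that the quantile curve is Hölder smooth of order $p>0$. The surrogate need only be accurate in $L_r$, $1<r\le\infty$, over time and input jointly. We derive a rate of convergence for every level of accuracy. For a least favorable surrogate, and under mild conditions on the constants, no sequential design improves on this rate, even by a logarithmic factor. A second estimate attains the rate without knowing $p$, $r$ or the accuracy, provided that an upper bound on $p$ is given and the surrogate error is not too small.

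*Key words and phrases:* Adaptation, conditional quantile estimation, importance sampling, minimax rate of convergence, surrogate model.

## 1. Introduction

For $t\in[0,1]$, let $X_t$ be an $\mathbb R^d$-valued random variable with a known density $f(t,\cdot)$, where $f$ is jointly measurable. Let $m:[0,1]\times\mathbb R^d\to\mathbb R$ be measurable and expensive to evaluate. Fix $\alpha\in(0,1)$ and put
$$Y_t=m(t,X_t),\qquad G_t(y)=\mathbf P(Y_t\le y),\qquad q(t)=\inf\{y:G_t(y)\ge\alpha\}.$$
We seek an estimate $\hat q$, based on at most $n$ evaluations of $m$, for which $\|\hat q-q\|_\infty=\sup_{t\in[0,1]}|\hat q(t)-q(t)|$ is small.

Heimrich, Kohler and Kristl (2020), referred to as HKK below, treat this problem by importance sampling. They assume that $t\mapsto G_t(y)$ is Hölder continuous with exponent $p\le1$ for all $y$. Their estimate needs a surrogate with uniform error $\beta_n$ on $[0,1]\times K_n$, where $K_n$ has probability close to one, and an initial quantile estimate with uniform error $\eta_n$. Under further regularity conditions, their main theorem (Theorem 2) gives the rate
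$$(\beta_n+\eta_n)^{2p/(2p+1)}\Big(\frac{\log n}{n}\Big)^{p/(2p+1)}.\tag{1.1}$$

Uniform accuracy is a strong requirement. If a simulated mechanical system switches between two modes, then $m$ may jump along an unknown surface, and no continuous surrogate is uniformly accurate. Moreover, regression estimates usually come with bounds on an integrated error only. Such a bound allows the surrogate to be useless on short, unknown time intervals, although the quantile must be estimated well there too.

### 1.1. Main results

We assume bounded output densities, linear growth of $G_t$ near $q(t)$, and Hölder smoothness of $q$ of any order $p>0$. No smoothness of $m$ or of $t\mapsto G_t(y)$ is required. Suppose that the $L_r$ error of the surrogate is at most $\sigma^{1+1/r}$, where $1<r\le\infty$ and $0<\sigma\le1$. Put $\gamma=1/(r+1)$, with $1/\infty=0$, and
$$\rho_0=\sigma^{\frac p{p+\gamma}},\qquad \rho_1=\Big(\frac{\sigma^2\log n}{n}\Big)^{\frac p{2p+1}},\qquad \rho_2=\Big(\frac{\log(1+\sigma n^\gamma)}{n}\Big)^{\frac p{p+1}}.$$
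Theorem 1 shows that an estimate which knows these parameters and the constants in the assumptions achieves the rate
$$R_n=\min\{\rho_0,\ \rho_1+\rho_2\}.\tag{1.2}$$
The case $r=\infty$ yields (1.1) without the error of the initial estimate, and extends it to $p>1$. The case $r<\infty$ is not covered by HKK.

Theorem 2 gives a matching lower bound for a least favorable surrogate, under mild conditions on the constants. It holds for all randomized sequential designs and uniformly in $\sigma$.

Theorem 3 concerns a two-stage estimate whose only tuning parameter is an upper bound on $p$. When the surrogate error is measured on the whole input space, this estimate has the rate $\rho_1+((\log n)^{3/2}/n)^{p/(p+1)}$. That is the order of $R_n$ if $\sigma\ge n^{-p/(2p+2)}\log n$.

### 1.2. Discussion of related results

HKK is the closest earlier work. For a single quantile without a time parameter, rates for importance sampling with a surrogate were obtained by Kohler, Krzyżak and Walk (2014), Kohler et al. (2018) and Kohler and Tent (2020). Cannamela, Garnier and Iooss (2008) use a surrogate for control variates and stratification. Zrnic and Candès (2024) develop related sampling rules for finite-dimensional parameters. Li and Zhang (2026) and Zhou (2026) prove minimax results for regression assisted by a black-box predictor. Zhou also finds a regime in which the data cannot improve on the predictor, as happens here when $R_n=\rho_0$.

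Several ideas in the proofs come from earlier work. Avikainen (2009) showed that, under a bounded density, an $L_r$ error $\beta$ changes a threshold indicator with probability $O(\beta^{r/(r+1)})$. This explains the scale $\sigma$. Haji-Ali, Spence and Teckentrup (2022) allocate effort by distance from a threshold under moment conditions. Heinrich (2023) computes many means simultaneously under an $L_r$ constraint, using pilot samples to allocate the evaluations. Lemma 2 follows that plan within strata of the surrogate. The selection rule in Section 3 is in the spirit of Lepski (1991) and of the multiresolution criteria of Davies and Kovac (2001) and Dümbgen and Kovac (2009).

To our knowledge, the rate (1.2) for $r<\infty$, the lower bound and the adaptation result are new.

### 1.3. Outline

Section 2 contains the upper and lower bounds, and Section 3 the adaptive estimate. All proofs are in the Supplementary Material below.

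## 2. The Minimax Rate of Convergence

An *estimate* is a measurable, possibly randomized procedure that evaluates $m$ at no more than $n$ points, each of which may depend on the earlier results. It knows $f$, a measurable surrogate $s:[0,1]\times\mathbb R^d\to\mathbb R$, and a measurable set $K\subseteq[0,1]\times\mathbb R^d$ on which $s$ is trusted. As in HKK, computations that do not involve $m$ are free. A surrogate fitted to independent data is handled by conditioning.

Set
$$\Delta(t,x)=\min\{|m(t,x)-s(t,x)|,1\}\,\mathbb 1_K(t,x),$$
and let $\|\Delta\|_r$ be its $L_r$ norm with respect to $f(t,x)\,dx\,dt$. Fix constants $0<a\le1\le b$ and $L\ge1$.

**(B1)** For every $t$, $Y_t$ has a density bounded by $b$, and $|G_t(q(t)+u)-\alpha|\ge a\min\{|u|,1\}$ for all $u\in\mathbb R$.

**(B2)** With $k=\lceil p\rceil-1$, the function $q$ is $k$ times differentiable, $|q|\le L$, and $|q^{(k)}(t)-q^{(k)}(t')|\le L|t-t'|^{p-k}$ for all $t,t'$.

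**(B3)** $\|\Delta\|_r\le\sigma^{1+1/r}$, and $\mathbf P((t,X_t)\notin K)\le\sigma$ for every $t$.

Condition (B1) follows from assumption (A4) of HKK, and (B2) extends their (A5) to arbitrary orders. In (B3) one may take $K=[0,1]\times\mathbb R^d$. Other sets are allowed in order to include the setting of HKK.

**Theorem 1.** *Let $p>0$, $1<r\le\infty$, $0<\sigma\le1$ and $n\ge2$.*

*(a) For every $\delta\in(0,1)$ there is an estimate $\hat q$ such that, for all $m$ satisfying (B1)–(B3),*
$$\mathbf P\big(\|\hat q-q\|_\infty>c_1R_n\big)\le\delta .$$

*(b) If $r=\infty$, then $R_n$ is of the order $\min\{\sigma,\rho_1\}$, and there is an estimate such that, for all these $m$,*
$$\mathbf P\big(\|\hat q-q\|_\infty>c_2\min\{\sigma,\rho_1\}\big)\le c_2/n .$$

*The estimates use $a,b,L,p,r$ and $\sigma$. The constants depend only on $a,b,L,p,r$ and, in (a), on $\delta$.*

**Theorem 2.** *Let $p>0$, $1<r\le\infty$, $a\le\min\{\alpha,1-\alpha\}$, $b\ge3/2$ and $K=[0,1]\times\mathbb R^d$. For every $f$ there is a surrogate $s$ such that, for all $n\ge n_0$, all $\sigma\in(0,1]$ and every estimate $\hat q$, some $m$ satisfying (B1)–(B3) has*
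$$\mathbf P\big(\|\hat q-q\|_\infty\ge c_3R_n\big)\ge1/2 .$$
*Here $c_3>0$ and $n_0$ depend only on $\alpha,p,r$. If $p\le1$, this $m$ also satisfies $\sup_y|G_t(y)-G_{t'}(y)|\le|t-t'|^p$.*

**Remark 1.** Suppose that the assumptions of Theorem 2 of HKK hold. Then (B1) holds, and
$$a\min\{|q(t)-q(t')|,1\}\le|G_t(q(t'))-G_{t'}(q(t'))|.$$
Since $q$ is bounded, (B2) holds with their exponent $p$. It also holds with the exponent in their (A5), which may be larger.

Let $\kappa_n=\sup_t\mathbf P(X_t\notin K_n)$. Their condition (3.5) implies $\kappa_n=O(\beta_n+\eta_n)$. Theorem 1(b) gives, with probability tending to one, an error of order
$$\min\Big\{\beta_n+\kappa_n,\ (\beta_n+\kappa_n)^{2p/(2p+1)}(\log n/n)^{p/(2p+1)}\Big\}.$$
This is always at most of the order (1.1), and it is of smaller order if $\beta_n+\kappa_n=o(\eta_n)$. By the last statement of Theorem 2, their smoothness condition on all of $G_t$ does not permit a better worst-case rate.

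**Remark 2.** The term $\rho_0$ is attainable without evaluating $m$. The term $\rho_1$ comes from estimating the effect of frequent small surrogate errors, and $\rho_2$ from searching for rare large ones. For $p=1$, $r=2$ and a mean squared surrogate error $n^{-\vartheta}$, the rate is as follows, up to logarithms.

| Range of $\vartheta$ | $[0,3/4]$ | $[3/4,1]$ | $[1,4]$ | $[4,\infty)$ |
|---|---|---|---|---|
| $R_n$ | $n^{-1/3-2\vartheta/9}$ | $n^{-1/2}$ | $n^{-(2+\vartheta)/6}$ | $n^{-\vartheta/4}$ |

In the second range, a better surrogate does not improve the exponent.

## 3. Adaptation to Smoothness and Surrogate Accuracy

Let $F_t$ and $Q_t$ be the distribution function and the quantile function of $S=s(t,X_t)$. Put $Q_t(u)=-\infty$ for $u\le0$ and $Q_t(u)=\infty$ for $u\ge1$. Given $X_t$, draw $U$ uniformly from $[F_t(S-),F_t(S)]$. Then $U$ is uniform on $(0,1)$, and $S=Q_t(U)$ almost surely. Write $P_t$ for the known law of $(X_t,U)$. The event
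$$W(w)=\{Y_t<Q_t(U-w)\}\cup\{Y_t>Q_t(U+w)\}$$
describes a surrogate error of size $w$ on the scale of ranks. It is observed when $m$ is evaluated.

To *sample with intensity $\lambda$* means to evaluate $m$ at the points of a Poisson process with intensity measure $\lambda\,dP_t\,dt$. At a fixed time $t$, the intensity measure is $\lambda\,dP_t$.

Fix an integer $\bar k\ge0$. Let $N=n/6$, $\ell=\log n$ and $J=\lceil\log_2n\rceil$. Let $\mathcal I$ consist of the dyadic subintervals of $[0,1]$ of lengths $1,1/2,\dots,2^{-J}$. For $0\le j\le J$, put $w_j=2^{-j}$ and $A_j=\{w_j/2<|U-\alpha|\le w_j\}$.

*First stage.* Sample with intensity $N$. For $I\in\mathcal I$, let $\hat\psi_{Ij}$ be the number of points in $W(w_j/8)$ with time in $I$, divided by $N|I|$. Define
$$\kappa_{Ij}=\min\{1,\hat\psi_{Ij}/w_j\}^{1/2},\qquad \kappa_j(t)=\max_{I\ni t}\kappa_{Ij},$$
$$v(t)=\sum_{j=0}^Jw_j\kappa_j(t),\qquad \hat\sigma^2=\int_0^1v(t)^2dt .$$

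*Second stage.* Sample with intensity $\lambda=N(1+\kappa_j(t)v(t)/\hat\sigma^2)$ on $A_j$, where $0/0=0$, and with intensity $\lambda=N$ outside $\bigcup_jA_j$. The maximum in $\kappa_j$ lets this one design serve all bandwidths. For a function $y$ on $[0,1]$, set
$$\hat H_I(y)=\frac1{|I|}\sum_{i:\,T_i\in I}\frac{\mathbb 1\{m(T_i,X_i)\le y(T_i)\}-\mathbb 1\{U_i\le\alpha\}}{\lambda(T_i,U_i)},$$
where $(T_i,X_i,U_i)$ are the second-stage points.

*Selection.* Put $\tau_h=\ell/(Nh)$ and $z_h=\hat\sigma\sqrt{\tau_h}+\sqrt\ell\,\tau_h$. For $h\in\{1,1/2,\dots,2^{-J}\}$, call $y$ *$h$-admissible* if it is a polynomial of degree at most $\bar k$ with rational coefficients on each dyadic interval of length $h$, and
$$|\hat H_I(y)|\le55\,z_{|I|}\qquad\text{for all }I\in\mathcal I\text{ with }|I|\le h.$$
Take the largest $h$ for which such a function exists, and let $\tilde q$ be the first one in a fixed enumeration. Put $\tilde q=0$ if there is none, or if more than $n$ evaluations would be needed.

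**Theorem 3.** *Let $K=[0,1]\times\mathbb R^d$ and $n\ge2$. If (B1)–(B3) hold with $0<p\le\bar k+1$, $1<r\le\infty$ and $0<\sigma\le1$, then*
$$\mathbf P\bigg(\|\tilde q-q\|_\infty>c_4\bigg[\Big(\frac{\sigma^2\log n}{n}\Big)^{\frac p{2p+1}}+\Big(\frac{(\log n)^{3/2}}{n}\Big)^{\frac p{p+1}}\bigg]\bigg)\le\frac{c_4}n ,$$
*where $c_4$ depends only on $a,b,L,p,r,\bar k$.*

**Remark 3.** The estimate $\tilde q$ uses none of $a,b,L,p,r,\sigma$. If $\sigma\ge n^{-p/(2p+2)}\log n$ and $n$ is large, the first term dominates and $\rho_1\le\sigma\le\rho_0$. Adaptation then costs only a constant factor. We do not determine the cost of adaptation for smaller $\sigma$, and we make no claim about computing time.

**Remark 4.** Let $m$ be any fixed measurable function satisfying (B1), (B2) with $p\le\bar k+1$, and $\int_0^1\mathbf EY_t^2\,dt<\infty$. Spend half of the evaluations on an i.i.d. sample from $f(t,x)\,dx\,dt$. Let $s$ be the cubic partitioning estimate with side length $h_n\to0$, where $nh_n^{d+1}\to\infty$. Its expected squared $L_2$ error tends to zero for every such $m$ (Györfi et al. (2002), Theorem 4.2). Theorem 3, applied conditionally with $r=2$, gives
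$$\|\tilde q-q\|_\infty=o_{\mathbf P}\big((\log n/n)^{p/(2p+1)}\big).$$
Thus the rate of Theorem 1 of HKK is improved for each such $m$, even a discontinuous one. The improvement is not claimed to be uniform in $m$.

## Supplementary Material

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the parameters permitted in the statement being proved. The event $\{(t,X_t)\in K\}$ is also denoted by $K$.

We use Bernstein's inequality for Poisson processes. Let $Z$ be the sum, over the points of the process, of a function bounded in absolute value by $B_0$, and let $\operatorname{Var}Z\le v_0$. Then
$$\mathbf P(|Z-\mathbf EZ|>z)\le2\exp\Big(-\frac{z^2}{2v_0+2B_0z/3}\Big).\tag{S.1}$$
For $z=\sqrt{2v_0x}+2B_0x/3$, the right side is at most $2e^{-x}$. A Poisson variable $Z$ with mean $\mu$ satisfies $\mathbf P(Z\le\mu/2)\le e^{-\mu/8}$ and, by (S.1), $\mathbf P(Z>2\mu+2x)\le2e^{-x}$.

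### S1. Auxiliary results

**Lemma 1.** *Assume (B1). If $0<w\le1$ and $P_t(K^c)\le w/8$, then*
$$P_t(W(w)\cap K)\le9\,P_t\big(\Delta>w/(12b)\big).$$

*Proof.* Put $z=w/(12b)<1$ and $\psi=P_t(\Delta>z)$. Call an interval $(iw/2,(i+1)w/2)\subseteq(0,1)$, $i\in\mathbb N_0$, *flat* if the oscillation of $Q_t$ on it is at most $z$.

Suppose that $U$ lies in a given flat interval, that $K$ occurs and that $\Delta\le z$. Then $Y_t$ lies in a fixed interval of length $3z$, which has probability at most $w/4$. Hence the event that $U$ lies in this flat interval and $\Delta>z$ has probability at least $w/2-w/4-w/8=w/8$. There are therefore at most $8\psi/w$ flat intervals.

On $W(w)\cap K\cap\{\Delta\le z\}$ we have $Q_t(U+w)<Q_t(U)+z$ or $Q_t(U-w)>Q_t(U)-z$. So $[U,U+w]$ or $[U-w,U]$ contains a flat interval. For each flat interval, this confines $U$ to a set of measure at most $w$. Thus $P_t(W(w)\cap K)\le\psi+8\psi$. ∎

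For fixed $t$ and $y$, put
$$g=\mathbb 1\{Y_t\le y\}-\mathbb 1\{S\le y\},\qquad D=|U-F_t(y)|.$$
Then $G_t(y)=F_t(y)+\mathbf Eg$, and almost surely
$$\{g\ne0,\ D>w\}\subseteq W(w).\tag{S.2}$$
Indeed, suppose $g\neq0$. If $U>F_t(y)+w$, then $Y_t\le y<Q_t(U-w)$. If $U<F_t(y)-w$, then $Y_t>y\ge Q_t(U+w)$.

**Lemma 2.** *Assume (B1), and let $1<r<\infty$ and $H\ge1$. Let $t_1,\dots,t_M$ satisfy $P_{t_i}(K^c)\le\sigma$ and*
$$\sum_{i=1}^M\mathbf E\,\Delta(t_i,X_{t_i})^r\le HM\sigma^{r+1}.\tag{S.3}$$
*For any $y_1,\dots,y_M\in\mathbb R$, $\varepsilon>0$ and $\delta'\in(0,1)$, there is a procedure that, with probability at least $1-\delta'$, estimates all $G_{t_i}(y_i)$ to within $\varepsilon$. Its expected number of evaluations is at most $C(r,b,H)\,\mathcal N_M(\varepsilon)/\delta'$, where*
$$\mathcal N_M(\varepsilon)=\frac{M\sigma^2}{\varepsilon^2}\log(1+B)+\frac M\varepsilon\log\big(1+\sigma B^{1/r}\big),\qquad B=\frac{M\sigma}\varepsilon .$$

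*Proof.* **Strata.** At $(t_i,y_i)$, use the strata
$$A_{i0}=\{D\le8\sigma\}\cup K^c,\qquad A_{ij}=\{2^{j+2}\sigma<D\le2^{j+3}\sigma\}\cap K\quad(j\ge1).$$
We have $P_{t_i}(A_{ij})\le17\cdot2^j\sigma$. Only indices with $2^j\sigma\le1$ can give nonempty strata, and all sums over $j$ are restricted to these. Let $\mu_{ij}=P_{t_i}(\{g\ne0\}\cap A_{ij})$. By (S.2), Lemma 1, Markov's inequality and (S.3),
$$\sum_i\mu_{ij}\le C_1M\sigma2^{-jr},\qquad C_1=17H(3b)^r.\tag{S.4}$$
For $j=0$ this follows directly from the size of the stratum.

Let $j_*$ be the least nonnegative integer with $2^{j_*}\ge\min\{B^{1/r},1/\sigma\}$. Set
$$u_j=(1+\min\{j,|j-j_*|\})^2,\qquad \varepsilon_j=\frac{\varepsilon}{4u_j},$$
$$k_j=4C_1u_jB2^{-jr},\qquad \ell_j=8\log\Big(1+\frac{20u_jk_j}{\delta'}\Big).$$
Then $\sum_j1/u_j\le4$ and $\sum_i\mu_{ij}/\varepsilon_j\le k_j$.

**Procedure.** Sample $A_{ij}$ with intensity $\ell_j/\varepsilon_j$. Let $\hat\mu_{ij}$ be the number of points with $g\ne0$, divided by this intensity. If $\hat\mu_{ij}\le\varepsilon_j/2$, estimate $\mathbf E[g\mathbb 1_{A_{ij}}]$ by zero. Otherwise, sample $A_{ij}$ afresh with intensity $\ell_j\hat\mu_{ij}/\varepsilon_j^2$, and use the sum of the new values of $g$ divided by that intensity. Add these estimates over $j$ to $F_{t_i}(y_i)$.

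**Error.** Fix $j$. At most $k_j$ indices $i$ have $\mu_{ij}>\varepsilon_j$. Hence the probability that $\mu_{ij}>\max\{\varepsilon_j,2\hat\mu_{ij}\}$ for some $i$ is at most $k_je^{-\ell_j/8}$.

Outside this event, every estimate that was set to zero has error at most $\varepsilon_j$. For every resampled stratum, both $\mu_{ij}$ and $\varepsilon_j$ are at most $2\hat\mu_{ij}$. By (S.1), its conditional probability of an error above $\varepsilon_j$ is at most
$$2\exp\Big(-\frac{\ell_j\hat\mu_{ij}}{2\mu_{ij}+2\varepsilon_j/3}\Big)\le2e^{-\ell_j/8}.$$
By Markov's inequality, the expected number of resampled indices $i$ is at most $2k_j$. The total failure probability for this $j$ is therefore at most $5k_je^{-\ell_j/8}\le\delta'/(4u_j)$. Summing over $j$ and using $\sum_j\varepsilon_j\le\varepsilon$ proves the error bound.

**Cost.** Since $\log(1+cx)\le c\log(1+x)$ for $c\ge1$, we have $\ell_j\lesssim u_j^2\log(1+B2^{-jr})/\delta'$. By (S.4), the expected size of the second samples is at most a constant times
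$$\frac{M\sigma^2}{\delta'\varepsilon^2}\log(1+B)\sum_j2^{j(1-r)}(1+j)^8,$$
and the series converges because $r>1$.

The expected size of the first samples is $\lesssim M\sigma\Sigma/(\delta'\varepsilon)$, where
$$\Sigma=\sum_j2^j(1+|j-j_*|)^6\log(1+B2^{-jr}).$$
It remains to show that $\sigma\Sigma\lesssim\log(1+\sigma B^{1/r})$.

If $B\le1$, then $j_*=0$ and $\Sigma\lesssim B\le B^{1/r}$. If $1<B^{1/r}\le1/\sigma$, then
$$\Sigma\le2^{j_*}\sum_{i\in\mathbb Z}2^i(1+|i|)^6\log(1+2^{-ir})\lesssim B^{1/r}.$$
In both cases the claim follows from $\sigma B^{1/r}\le1$.

If $B^{1/r}>1/\sigma$, then all indices satisfy $j\le j_*$, and $1/\sigma\le2^{j_*}\le2/\sigma$. Also $\log(1+B2^{-jr})\le\log(1+B\sigma^r)+r(j_*-j)$. As $B\sigma^r>1$, we obtain $\sigma\Sigma\lesssim\log(1+B\sigma^r)\le r\log(1+\sigma B^{1/r})$. ∎

**Lemma 3.** *Assume (B1), $|q(t)|\le L$ and $0<\varepsilon\le L/3$. Put $\tau_l=(3/2)^l\varepsilon$, and let $l_0\ge0$ be minimal with $3\tau_{l_0}\ge L$. Start at $y=0$. For $l=l_0,\dots,0$, obtain a number $\hat G$ with $|\hat G-G_t(y)|\le a\tau_l/(2L)$, and replace $y$ by $y-\tau_l$ if $\hat G>\alpha$ and by $y+\tau_l$ otherwise. The final value satisfies $|y-q(t)|\le2\varepsilon$.*

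*Proof.* We show that $|y-q(t)|\le3\tau_l$ before step $l$. This holds for $l=l_0$, and $3\tau_{l_0}\le2L$. If $\tau_l<|y-q(t)|\le3\tau_l$, then (B1) gives $|G_t(y)-\alpha|>a\tau_l/(2L)$, so the step is in the correct direction. In this case, and also if $|y-q(t)|\le\tau_l$, the new distance is at most $2\tau_l=3\tau_{l-1}$. ∎

### S2. Proof of Theorem 1

For a target rate $\rho\le1$, let $M=\lceil\rho^{-1/p}\rceil+k$. Take the nodes $t_i=(i-1+\xi)/M$, $1\le i\le M$, with one uniform random shift $\xi\in[0,1]$.

If $r<\infty$, the left side of (S.3) has expectation $M\|\Delta\|_r^r$. So (S.3) holds with $H=3/\delta$ with probability at least $1-\delta/3$. If $r=\infty$, then almost surely $P_{t_i}(\Delta>\sigma)=0$ for all $i$. We condition on such a shift.

At all nodes we run the search of Lemma 3 with $\varepsilon=2LC_0\rho/a$, where $C_0\ge1$ is chosen below. Step $l$ requires accuracy $C_0(3/2)^l\rho$. If $\varepsilon>L/3$, the estimate $\hat q=0$ already has error $\lesssim\rho$, and we use it instead.

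Define $\hat q(t)$ by Lagrange interpolation of the results at $k+1$ consecutive nodes within distance $(k+1)/M$ of $t$. The interpolation weights are bounded in terms of $k$, and they reproduce the Taylor polynomial of $q$ at $t$. Hence, if all searches succeed,
$$\|\hat q-q\|_\infty\lesssim\varepsilon+M^{-p}\lesssim\rho.$$
It remains to supply the numbers $\hat G$ within the budget.

**Case 1: $\rho=\rho_0$.** We have $\sigma\le\rho_0$. For $r<\infty$ we also have $M\sigma^{r+1}\lesssim\rho_0^{r+1}$, so (S.3) gives $P_{t_i}(\Delta>\rho_0)\lesssim\rho_0$. For $r=\infty$ this probability is zero. Thus
$$\sup_y|F_{t_i}(y)-G_{t_i}(y)|\le b\rho_0+P_{t_i}(\Delta>\rho_0)+\sigma\lesssim\rho_0 .$$
For large $C_0$ we may take $\hat G=F_{t_i}(y)$, which needs no evaluations.

**Case 2: $r<\infty$ and $\rho=\rho_1+\rho_2<\rho_0$.** Put $\zeta=\sigma n^\gamma\ge\sigma$. From $\rho\ge\rho_2$ we get $M/\rho\lesssim n/\log(1+\zeta)$. Hence $B=M\sigma/\rho$ satisfies $B\lesssim n$ and
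$$\sigma B^{1/r}\lesssim\Big(\frac{\zeta^{r+1}}{\log(1+\zeta)}\Big)^{1/r}\lesssim\zeta+\zeta^2 .$$
It follows that $\log(1+\sigma B^{1/r})\lesssim\log(1+\zeta)$. Together with $\rho\ge\rho_1$, this gives $\mathcal N_M(\rho)\lesssim n$.

In step $l$, apply Lemma 2 conditionally on the past, with $\delta'=\delta/(6(l+1)^2)$. These failure probabilities sum to at most $\delta/3$. Since $\mathcal N_M(c\rho)\le\mathcal N_M(\rho)/c$ for $c\ge1$, the expected total cost is
$$\lesssim\frac n{C_0}\sum_{l\ge0}(l+1)^2(2/3)^l.$$
Choose $C_0$ so that it is at most $\delta n/3$. Stop and return zero if more than $n$ evaluations are requested, which has probability at most $\delta/3$. Cases 1 and 2 prove (a) for $r<\infty$.

**Case 3: $r=\infty$ and $\rho=\rho_1<\sigma$.** Here $\rho\ge(\log n/n)^p$, so $M\lesssim n$ and $l_0\lesssim\log n$. By (S.2) and Lemma 1, $g=0$ almost surely outside $A=\{D\le12b\sigma\}\cup K^c$, and $P_{t_i}(A)\le25b\sigma$.

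Let $\varepsilon'=C_0(3/2)^l\rho$ be the required accuracy. If $\varepsilon'\ge25b\sigma$, use $\hat G=F_{t_i}(y)$. Otherwise, draw $\lceil6(25b\sigma/\varepsilon')^2\log n\rceil$ independent points from $P_{t_i}(\cdot\mid A)$, and add $P_{t_i}(A)$ times the average of $g$ to $F_{t_i}(y)$.

By Hoeffding's inequality, each such estimate fails with probability at most $2n^{-3}$. The total failure probability is therefore $\lesssim1/n$. The total cost is $\lesssim M\sigma^2\log n/(C_0\rho)^2\lesssim n/C_0^2$, which is at most $n$ for large $C_0$. With Case 1, this proves the probability bound in (b).

For $r=\infty$ we have $\rho_2\le(\sigma/n)^{p/(p+1)}\lesssim\rho_1$ if $\sigma\ge n^{-p}$, and $\sigma\lesssim\rho_1$ otherwise. Hence $R_n$ is of the order $\min\{\sigma,\rho_1\}$. Finally, (b) implies (a) when $n\ge c_2/\delta$. For smaller $n$ we have $\sigma\lesssim R_n$, and Case 1 applies. ∎

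### S3. Proof of Theorem 2

**Step 1: the models.** Apply the distribution function of the first coordinate of $X_t$ to that coordinate, and separate the odd and even binary digits of the result. This gives measurable functions $V_1,V_2$ of $(t,x)$ which, for each $t$, are independent and uniform on $[0,1]$ under $f(t,\cdot)$. Put $s=V_1$.

Let $\bar\alpha=\min\{\alpha,1-\alpha\}$ and $0<w\le\bar\alpha$. Fix a smooth $\chi:\mathbb R\to[0,1/4]$ that vanishes outside $(-1,1)$, equals $1/4$ on $[0,1/4]$, and satisfies $|\chi'|\le1/2$. Let $\Gamma$ be the inverse of $y\mapsto y-w\chi((y-\alpha)/w)$.

Let $\pi:[0,1]\to[0,1]$ be continuous. Let $Z:[0,1]^2\to\{0,1\}$ be measurable with $\int_0^1Z(t,v)\,dv=\pi(t)$ for every $t$. Define
$$m=V_1+Z(t,V_2)\,(\Gamma(V_1)-V_1).$$
Then $G_t(y)=y-\pi(t)w\chi((y-\alpha)/w)$ for $y\in[0,1]$. The density lies in $[1/2,3/2]$ on $[0,1]$, so (B1) holds. Moreover,
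$$q(t)=\alpha+\frac{w\pi(t)}4,\qquad\|\Delta\|_\infty\le w,\qquad\|\Delta\|_r^r\le w^{r+1}\int_0^1\pi(t)\,dt\quad(r<\infty).\tag{S.5}$$
Also $\sup_y|G_t(y)-G_{t'}(y)|=|q(t)-q(t')|$, which will give the last statement of the theorem.

**Step 2: reduction to Bernoulli observations.** Fix $n$, $w$ and a finite family of functions $\pi$. Divide $[0,1]^2$ into $N^2$ equal squares, where $N$ is a large integer. Attach independent uniform variables $\xi_{ij}$ to the squares, and let $R_{ij}$ be the rank of $\xi_{ij}$ among $\xi_{i1},\dots,\xi_{iN}$. For $(t,v)$ in square $(i,j)$, put
$$Z(t,v)=\mathbb 1\{v+(R_{ij}-j)/N<\pi(t)\}.$$
The intervals of $v$ are merely permuted, so $\int Z(t,v)\,dv=\pi(t)$ exactly.

Let $\pi_i$ be the value of $\pi$ at the midpoint of the $i$th time interval. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give $\max_{i,j}|R_{ij}/N-\xi_{ij}|\to0$ in probability as $N\to\infty$. Since $\pi$ is uniformly continuous, there are numbers $\delta_N\to0$ with the following property. With probability tending to one, $Z=\mathbb 1\{\xi_{ij}<\pi_i\}$ throughout every square with $|\xi_{ij}-\pi_i|>\delta_N$.

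Run the estimate with $Z$ replaced by $\mathbb 1\{\xi_{ij}<\pi_i\}$ on each square. Each newly visited square carries a uniform variable independent of the past. So this run visits a square with $|\xi_{ij}-\pi_i|\le\delta_N$ with probability at most $2n\delta_N$. The modified and the true run therefore agree with probability tending to one.

The modified run can be simulated from at most $n$ Bernoulli$(\pi(t))$ observations at sequentially chosen times $t$. It thus suffices to show that every procedure based on such observations fails with probability at least $3/4$ for some $\pi$ in the family that is compatible with (B2) and (B3). For large $N$, some realization of $(\xi_{ij})$ then gives a fixed $m$ with failure probability at least $1/2$.

**Step 3: the family.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ with support in $(0,1)$ and $\varphi(1/2)=1$. For a target $\rho\le1$ and a large constant $C_0$, put
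$$M=\lceil C_0\rho^{-1/p}\rceil,\qquad\varepsilon=c_\varphi M^{-p},\qquad\theta=\varepsilon/w,$$
$$\pi_\omega(t)=\pi_*+\theta\sum_{i=1}^M\omega_i\varphi(Mt-i+1),\qquad\omega\in\{0,1\}^M .$$
The numbers $w$ and $\pi_*$ are specified below. Choose $c_\varphi\in(0,1]$, depending only on $p$ and $\varphi$, so that (B2) holds with $L=1$. An estimate with error below $\varepsilon/8$ recovers $\omega$, and $\varepsilon$ is of the order $\rho$ once $C_0$ is fixed. In Steps 4 and 5, implicit constants do not depend on $C_0$.

We give $\omega$ independent coordinates. Each observation depends on only one coordinate, so the posterior is a product measure, even under a sequential design. Let $\nu_i$ be the smaller of the two posterior probabilities for $\omega_i$. Then
$$\mathbf P(\text{recovery}\mid\text{data})\le\prod_i(1-\nu_i)\le\exp\Big(-\sum_i\nu_i\Big).\tag{S.6}$$

**Step 4: the lower bound $\rho=\min\{\sigma,\rho_1\}$.** Take $w=\bar\alpha\sigma$, $\pi_*=1/2$ and the uniform prior. For large $C_0$ we have $\theta\le1/4$, and (B3) follows from (S.5). Also
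$$n\theta^2/M\lesssim C_0^{-2p-1}\log n,\qquad M\ge(n/\log n)^{1/(2p+1)}.$$

Let $\Lambda_i$ be the log-likelihood ratio of the true $\omega$ against $\omega$ with coordinate $i$ changed. An observation in the $i$th cell contributes a Kullback–Leibler divergence of at most $6\theta^2$, and other observations contribute none. Hence $\sum_i\mathbf E\Lambda_i\le6n\theta^2$. Since $\mathbf Ee^{-\Lambda_i}=1$, we have $\mathbf E|\Lambda_i|\le\mathbf E\Lambda_i+2$.

The average $\bar\Lambda=M^{-1}\sum_i|\Lambda_i|$ is a function of the data, and $\nu_i=1/(1+e^{|\Lambda_i|})$. Jensen's inequality gives $\sum_i\nu_i\ge(M/2)e^{-\bar\Lambda}$. Apply (S.6) on $\{\bar\Lambda\le(\log M)/2\}$ and Markov's inequality to the complement. This yields
$$\mathbf P(\text{recovery})\le e^{-\sqrt M/2}+\frac{12n\theta^2/M+4}{\log M}\le\frac14$$
for large $C_0$ and $n$. For $r=\infty$ the proof is complete, by the first statement of Theorem 1(b).

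**Step 5: the lower bound $\rho=\min\{\rho_0,\rho_2\}$ for $r<\infty$.** Put $\zeta=\sigma n^\gamma$, $\pi_*=0$ and
$$\lambda=1+\frac{\log(1+\zeta)}{p+1},\qquad\kappa=8e^\lambda,\qquad w=\max\Big\{2\varepsilon,\frac{4n\varepsilon}{M\lambda}\Big\}.$$
Then $\theta\le1/2$ and $4n\theta/M\le\lambda$. From $\rho\le\rho_2$ we obtain
$$\frac\varepsilon M\le\frac{\log(1+\zeta)}{C_0n},\qquad\frac{4n\varepsilon}{M\lambda}\lesssim\frac{\min\{\zeta,1\}}{C_0}.$$
As $\varepsilon\le C_0^{-p}$, we have $w\le\bar\alpha$ for large $C_0$.

Suppose that $\sum_i\omega_i\le10\kappa$. Then (S.5) gives $\|\Delta\|_r^r\le10\kappa w^r\varepsilon/M$. Note that $\zeta^{r+1}/n=\rho_0^{r+1+1/p}=\sigma^{r+1}$. If $\zeta>1$, then
$$\frac{\kappa w^r\varepsilon}M\lesssim\frac{(1+\zeta)\log(1+\zeta)}{C_0n}\lesssim\frac{\sigma^{r+1}}{C_0}.$$
If $\zeta\le1$, then $\kappa\lesssim1$, and $\rho\le\rho_0$ gives
$$\frac{\kappa w^r\varepsilon}M\lesssim\frac{\varepsilon^{r+1}}M+\frac{\zeta^{r+1}}{C_0n}\lesssim\frac{\sigma^{r+1}}{C_0}.$$
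Thus all such $\omega$ satisfy (B3) for large $C_0$.

Since $\zeta\le\sqrt n$, we have $\kappa\lesssim n^{1/(2p+2)}$ and $M\ge(n/\log n)^{1/(p+1)}$. Hence $20\kappa\le M$ for large $n$. Let the $\omega_i$ be Bernoulli$(\kappa/M)$. The event $E=\{\sum_i\omega_i\le10\kappa\}$ has probability at least $0.9$. On $E$, at least $M/2$ cells contain no observation equal to one.

Consider any cell without such an observation, and let $n_i$ be its number of observations. The likelihood ratio of $\omega_i=1$ against $\omega_i=0$ lies in $[e^{-2\theta n_i},1]$, so $\nu_i\ge(\kappa/M)e^{-2\theta n_i}$. Whenever there are at least $M/2$ such cells, Jensen's inequality gives
$$\sum_i\nu_i\ge\frac\kappa2e^{-4n\theta/M}\ge4.$$
By (S.6), $\mathbf P(\text{recovery}\mid E)\le e^{-4}/0.9<1/4$.

**Step 6: combination.** Let $r<\infty$. If $\rho_1\le\sigma$, then $R_n\le\min\{\sigma,\rho_1\}+\min\{\rho_0,\rho_2\}$, and Steps 4 and 5 suffice.

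Otherwise $\rho_1<(\log n/n)^p$. Write $\sigma=xn^{-p-\gamma}$, so that
$$\rho_0=n^{-p}x^{\frac p{p+\gamma}},\qquad\rho_1=n^{-p}(x^2n^{-2\gamma}\log n)^{\frac p{2p+1}},\qquad\rho_2\gtrsim n^{-p}\min\{x,n^p\}^{\frac p{p+1}}.$$
If $x\le1$, then $\rho_0\lesssim\rho_2$. If $1<x\le n^{\gamma/2}$, then $\rho_1\lesssim n^{-p}\lesssim\rho_2$. If $x>n^{\gamma/2}$, then $\rho_1<(\log n/n)^p\lesssim\rho_2$. In each case $R_n\lesssim\min\{\rho_0,\rho_2\}$, and Step 5 applies. ∎

### S4. Proof of Theorem 3

By enlarging $c_4$, we may assume that $n$ is large. In particular, $J+1\le2\ell$. Note that $|\mathcal I|\le4n$ and $\hat\sigma\le2$. Since $P_t(A_j)\le w_j$, the second-stage intensity has total mass at most $2N$. The budget $n=6N$ is therefore exceeded only with exponentially small probability. We analyze the procedure without the budget restriction.

**Step 1: disagreement at the true quantile.** Let $g_0=\mathbb 1\{Y_t\le q(t)\}-\mathbb 1\{U\le\alpha\}$. We claim that
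$$P_t(\{g_0\ne0\}\cap A_j)\le\min\{w_j,\ 8P_t(W(w_j/8))\}.\tag{S.7}$$
Write $w=w_j$. We may assume $P_t(W(w/8))<w/8$, and we show that then $\{g_0\ne0\}\cap A_j\subseteq W(w/8)$.

Consider a point with $U>\alpha+w/2$ and $Y_t\le q(t)$. The event $\{U\le\alpha+w/8,\ Y_t>q(t)\}$ has probability at least $w/8$. If $q(t)\ge Q_t(\alpha+w/4)$, this event would be contained in $W(w/8)$, which is impossible. Hence $Y_t\le q(t)<Q_t(\alpha+w/4)\le Q_t(U-w/8)$ at the point considered.

Now consider a point with $U<\alpha-w/2$ and $Y_t>q(t)$. The event $\{U>\alpha-w/8,\ Y_t\le q(t)\}$ shows in the same way that $q(t)\ge Q_t(\alpha-w/4)$. Hence $Y_t>Q_t(U+w/8)$. This proves (S.7).

**Step 2: the first stage.** Let $\psi_{Ij}=|I|^{-1}\int_IP_t(W(w_j/8))\,dt$. By the Poisson tail bounds, with probability $1-O(1/n)$,
$$\psi_{Ij}\le2\hat\psi_{Ij}+24\tau_{|I|},\qquad\hat\psi_{Ij}\le2\psi_{Ij}+6\tau_{|I|}\qquad\text{for all }I,j.\tag{S.8}$$
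We condition on a first stage satisfying (S.8). The index $I$ is omitted when $I=[0,1]$.

For $0<x<1$, the set $\{t:\kappa_j(t)^2>x\}$ is a disjoint union of maximal dyadic intervals with $\hat\psi_{Ij}>w_jx$. Its measure is therefore at most $\hat\psi_j/(w_jx)$. Fix $\nu<1$ with $\nu\ge p/(p+1)$ and $\nu>2/(r+1)$. Then
$$\int_0^1\kappa_j(t)^2dt\le\int_0^1\min\Big\{1,\frac{\hat\psi_j}{w_jx}\Big\}dx\le\frac{(\hat\psi_j/w_j)^\nu}{1-\nu}.$$

For $r<\infty$, Lemma 1 and (B3) give $\psi_j/w_j\lesssim(\sigma/w_j)^{r+1}$. For $r=\infty$, they give $\psi_j=0$ when $w_j>96b\sigma$. We use $\kappa_j\le1$ for $w_j\le96b\sigma$ and apply Minkowski's inequality:
$$\hat\sigma\lesssim\sigma+\sum_{j:\,w_j>96b\sigma}w_j\bigg[\Big(\frac\sigma{w_j}\Big)^{\nu(r+1)/2}+\Big(\frac\ell{nw_j}\Big)^{\nu/2}\bigg]\lesssim\sigma+\Big(\frac\ell n\Big)^{\nu/2}.\tag{S.9}$$
The first term in the brackets is absent if $r=\infty$.

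**Step 3: the second stage.** Let $y$ be a function determined by the first stage, with $\|y-q\|_\infty\le u$. Let $I\in\mathcal I$ have length $h$. The conditional mean of $\hat H_I(y)$ is
$$H_I(y)=\frac1h\int_I\big(G_t(y(t))-\alpha\big)\,dt.$$

By (S.7) and (S.8), the average over $I$ of $P_t(\{g_0\ne0\}\cap A_j)$ is at most $16w_j\kappa_{Ij}^2+192\tau_h$. For $t\in I$, the intensity on $A_j$ is at least $N(1+\kappa_{Ij}v_I/\hat\sigma^2)$, where $v_I=\sum_jw_j\kappa_{Ij}$. Moreover,
$$\sum_j\frac{w_j\kappa_{Ij}^2}{1+\kappa_{Ij}v_I/\hat\sigma^2}\le\hat\sigma^2.$$
The complement of $\bigcup_jA_j$ has probability at most $1/n\le\tau_h$. Replacing $q$ by $y$ changes $g_0$ with probability at most $bu$. Consequently,
$$\operatorname{Var}\hat H_I(y)\le\frac{16\hat\sigma^2+385\,\ell\,\tau_h+bu}{Nh}.$$
The summands of $\hat H_I(y)$ are bounded by $1/(Nh)$. Apply (S.1) with $x=3\ell$, and use $\tau_h\le z_h$. With probability at least $1-8n^{-2}$,
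$$|\hat H_I(y)-H_I(y)|\le51z_{|I|}+3\sqrt{bu\,z_{|I|}}\qquad\text{for all }I\in\mathcal I.\tag{S.10}$$
We use (S.10) for three functions only: $y_*$, $q+u_*$ and $q-u_*$, defined below.

**Step 4: an admissible function.** Let $h_*$ be the largest $h\in\{1,\dots,2^{-J}\}$ with $2bLh^p\le z_h$. For large $n$ it exists and is less than one. Maximality gives
$$\frac1{Nh_*}\le z_{h_*}\le2z_{2h_*}\lesssim h_*^p,$$
so $h_*\gtrsim n^{-1/(p+1)}$. Solving $h_*^p\le z_{h_*}$ for $h_*$, we get
$$z_{h_*}\lesssim h_*^p\lesssim\Big(\frac{\hat\sigma^2\ell}n\Big)^{\frac p{2p+1}}+\Big(\frac{\ell^{3/2}}n\Big)^{\frac p{p+1}}\lesssim\rho_1+\Big(\frac{\ell^{3/2}}n\Big)^{\frac p{p+1}}.\tag{S.11}$$
The last step uses (S.9) and $\nu\ge p/(p+1)$.

By Taylor's theorem there is a function $y_*$ with $\|y_*-q\|_\infty\le2Lh_*^p$ that is a polynomial of degree at most $\bar k$ with rational coefficients on each dyadic interval of length $h_*$. For $|I|\le h_*$,
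$$|H_I(y_*)|\le b\|y_*-q\|_\infty\le z_{h_*}\le z_{|I|}.$$
By (S.10), $y_*$ is $h_*$-admissible. An $h$-admissible function is also admissible for every smaller $h$. Hence $\tilde q$ is $h_*$-admissible.

**Step 5: the error.** Let $k_0$ be minimal with $2^{k_0}\ge2(\bar k+1)$. Put $h'=2^{-k_0}h_*$, which is at least $2^{-J}$ for large $n$. Let $u_*=C_2z_{h'}$, where $C_2$ satisfies $aC_2-51-3\sqrt{bC_2}>55$. Then $u_*\lesssim z_{h_*}$, and $u_*\le1$ for large $n$. By (B1) and (S.10), every dyadic interval $I$ of length $h'$ satisfies
$$\hat H_I(q+u_*)>55z_{h'},\qquad\hat H_I(q-u_*)<-55z_{h'}.$$

The functional $\hat H_I$ is nondecreasing, and $|\hat H_I(\tilde q)|\le55z_{h'}$. So neither $\tilde q\ge q+u_*$ nor $\tilde q\le q-u_*$ can hold throughout $I$. By continuity, $I$ contains a point at which $|\tilde q-q|\le u_*$.

Within a dyadic interval of length $h_*$, choose such a point in every second subinterval of length $h'$. This gives at least $\bar k+1$ points separated by at least $h'$. At these points, the polynomial $\tilde q-y_*$ is bounded in absolute value by $u_*+2Lh_*^p$. Lagrange's formula extends the bound to the whole interval, with a factor depending only on $\bar k$. Therefore $\|\tilde q-q\|_\infty\lesssim z_{h_*}$, and (S.11) completes the proof. ∎

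## References

Avikainen, R. (2009). On irregular functionals of SDEs and the Euler scheme. *Finance Stoch.* **13**, 381–401.

Cannamela, C., Garnier, J. and Iooss, B. (2008). Controlled stratification for quantile estimation. *Ann. Appl. Stat.* **2**, 1554–1580.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1–65.

Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electron. J. Stat.* **3**, 41–75.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Haji-Ali, A.-L., Spence, J. and Teckentrup, A. (2022). Adaptive multilevel Monte Carlo for probabilities. *SIAM J. Numer. Anal.* **60**. arXiv:2107.09148.

Heimrich, F., Kohler, M. and Kristl, L. (2020). Nonparametric estimation of time-dependent quantiles in a simulation model. *Statist. Sinica* **30**, 135–151.

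Heinrich, S. (2023). Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471.

Kohler, M., Krzyżak, A., Tent, R. and Walk, H. (2018). Nonparametric quantile estimation using importance sampling. *Ann. Inst. Statist. Math.* **70**, 439–465.

Kohler, M., Krzyżak, A. and Walk, H. (2014). Nonparametric recursive quantile estimation. *Statist. Probab. Lett.* **93**, 102–107.

Kohler, M. and Tent, R. (2020). Nonparametric quantile estimation using surrogate models and importance sampling. *Metrika* **83**, 141–169.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Li, S. and Zhang, L. (2026). Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432.

Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

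Zrnic, T. and Candès, E. J. (2024). Active statistical inference. arXiv:2403.03208.
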